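# A Dual Approach to Constrained Interpolation from an Arbitrary Closed Subset of Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed subset of a real Hilbert space $X$, let $A$ be a bounded linear operator from $X$ into a finite-dimensional Hilbert space $Y$, and let $K:=C\cap A^{-1}(b)$. For convex $C$, Deutsch, Li, and Ward proved that the strong CHIP is equivalent to the perturbation property: approximating any $x$ from $K$ reduces to approximating some $x+A^*y$ from $C$. We determine exactly how far convexity can be relaxed. State the strong CHIP for the convex envelope of $\frac12\|\cdot\|^2+I_C$. Then the equivalence holds for all $b\in\operatorname{co}A(C)$ if and only if $A$ is one-to-one on no *contact sphere* of $C$. A contact sphere is a finite-dimensional round sphere that is the whole set of best approximations to a point of approximative compactness. No compactness, regularity, or proximinality of $C$ is assumed. In particular, the theorem holds for all systems of at most $m$ interpolation conditions exactly when $C$ has no contact sphere of dimension less than $m$. In $\mathbb R^n$, for $1\le m\le n$, this means that the points with several best approximations form an $\mathcal H^{n-m}$-null set. For weakly closed $C$ we also obtain the exact range of validity of the formula involving the minimal extremal subset $C_b$.

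## 1. INTRODUCTION

Constrained interpolation asks for the best approximations to a point $x$ of a real Hilbert space $X$ from a set
$$K:=C\cap A^{-1}(b).$$
Throughout, $C$ is a nonempty closed subset of $X$, *not assumed convex*, $A$ is a bounded linear operator from $X$ into a finite-dimensional Hilbert space $Y$, and $b\in Y$. We write $d(x,S)$ for the distance from $x$ to $S$, with $d(x,\emptyset)=\infty$, and $P_S(x)$ for the possibly empty set of best approximations to $x$ from $S$.

Call $y\in Y$ a *multiplier* for $x$ if
$$d(x+A^*y,K)=d(x+A^*y,C).\tag{1.0.1}$$
The pair $\{C,A^{-1}(b)\}$ has the *perturbation property* if every $x\in X$ has a multiplier. This forces $K\neq\emptyset$. The difference $\|x+A^*y-z\|^2-\|x-z\|^2$ is constant for $z\in A^{-1}(b)$, so $P_K(x+A^*y)=P_K(x)$. Hence every multiplier satisfies
$$P_K(x)=P_C(x+A^*y)\cap A^{-1}(b).\tag{1.0.2}$$
If $P_K(x)\ne\emptyset$, then (1.0.1) and (1.0.2) are both equivalent to
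$$b\in A[P_C(x+A^*y)].\tag{1.0.3}$$
We take (1.0.1) as the definition because it keeps its meaning when best approximations fail to exist. For convex $C$ and nonempty $K$, all three relations say that $P_K(x)=P_C(x+A^*y)$.

Building on [18, 8], Deutsch, Li, and Ward [9] proved three facts about convex $C$ and $b\in A(C)$. The perturbation property is equivalent to the strong conical hull intersection property (strong CHIP). It holds when $b$ is in the relative interior of $A(C)$. It always holds after $C$ is replaced by a certain extremal subset $C_b$. The characterization was later carried over to more general constraints, with $C$ still convex (see, e.g., [10, 16, 14]).

The closest work on nonconvex problems that we know is recent. In finite dimensions, Hou, Tang, Toh, and Wang [12] extend the characterization to proximal mappings of convex functions, and give local sufficient conditions for (1.0.3) under prox-regularity. Chandrasekaran, Duff, Rodriguez, and Shu [7] show that a program on a compact space has no duality gap if the optimizers of its Lagrangian admit a continuous selection. For one constraint they also give a sufficient condition in terms of connectedness.

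Our aim is a global, necessary and sufficient condition that applies to every closed set. It turns out that there is only one kind of obstruction.

DEFINITION 1.1. For an integer $j\ge0$, a *sphere of dimension $j$* is a set
$$S=\{c+v\mid v\in V,\ \|v\|=r\},$$
where $c\in X$, $r>0$, and $V$ is a subspace of dimension $j+1$, called the *direction space* of $S$. It is a **contact sphere** of $C$ if there is $u\in X$ such that

(1) $P_C(u)=S$, and

(2) every sequence $z_n\in C$ with $\|u-z_n\|\to d(u,C)$ has a convergent subsequence.

We call $C$ **$A$-sphere-free** if $A$ is one-to-one on no contact sphere of $C$.

A sphere of dimension $0$ is a pair of points. By considering antipodal points, one sees that $A$ is one-to-one on $S$ if and only if it is one-to-one on $V$. Condition (2) is automatic when $C$ is weakly closed, and in particular when $\dim X<\infty$.

We will prove that *the theorem of Deutsch, Li, and Ward holds for all $b$ in the convex hull of $A(C)$ if and only if $C$ is $A$-sphere-free* (Theorems 3.4 and 3.6). Four features of this result deserve mention.

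1. Convex sets have no contact spheres, so Theorems 3.2 and 3.12 of [9] are special cases.

2. The point $x$ may be at any distance from $K$, and $C$ need not be weakly closed, proximinal, or prox-regular.

3. The criterion can be read off from the approximation problem for $C$, which is the problem that the dual approach assumes we can solve.

4. The least dimension of a contact sphere is exactly the largest number of arbitrary interpolation conditions that $C$ tolerates (Corollary 3.7).

Section 2 extends the strong CHIP to closed sets, and Section 3 contains the main results. Section 4 treats $C_b$ for weakly closed $C$. Examples are given in Section 5. Section 6 gives a measure-theoretic form of the criterion in Euclidean space.

We end this section with notation and one known theorem. The convex hull, affine hull, and relative interior of $S$ are written $\operatorname{co}S$, $\operatorname{aff}S$, and $\operatorname{ri}S$. The indicator function $I_S$ is $0$ on $S$ and $\infty$ elsewhere, and $S^0:=\{x\mid\langle x,z\rangle\le0\text{ for all }z\in S\}$. For a function $G$, we write $\operatorname{dom}G$, $\partial G$, and $G^*$ for its effective domain, subdifferential, and Fenchel conjugate. The range and nullspace of $A$ are $\mathscr R(A)$ and $\mathscr N(A)$. We abbreviate
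$$q:=\tfrac12\|\cdot\|^2,\qquad \Delta:=\operatorname{co}A(C),\qquad L:=A^{-1}(b),\qquad K_\beta:=C\cap A^{-1}(\beta)\quad(\beta\in Y).$$

THEOREM 1.2 (Asplund [3]; see also [5]). *Let $G:X\to\mathbb R\cup\{\infty\}$ have an everywhere finite conjugate. Then for each $x$ in a dense subset of $X$ there is $p\in X$ such that every net along which $G-\langle x,\cdot\rangle$ tends to its infimum converges to $p$ in norm.*

Indeed, $G^*$ is continuous and convex, so by [3] it is Fréchet differentiable on a dense set. Let $p=\nabla G^*(x)$. If $G(z)-\langle x,z\rangle\le -G^*(x)+\varepsilon$, then
$$\langle a,z-p\rangle\le G^*(x+a)-G^*(x)-\langle a,p\rangle+\varepsilon\qquad(a\in X).$$
Taking the supremum over $\|a\|=t$ gives $t\|z-p\|\le o(t)+\varepsilon$, as required.

Applied to $G=q+I_S$, the theorem gives the familiar fact that $P_S(x)\neq\emptyset$ for a dense set of $x$ whenever $S$ is nonempty and closed.

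## 2. CONVEX ENVELOPES

This section assembles the convex analysis we need. Its methods are standard. Following Asplund [4], put
$$f_S(u):=\sup_{z\in S}\{\langle u,z\rangle-q(z)\}=q(u)-\tfrac12d(u,S)^2 .$$
This function is continuous and convex if $S\ne\emptyset$, while $f_\emptyset\equiv-\infty$. Let $f:=f_C$ and $g:=f^*$. Then $g$ is the largest lower semicontinuous convex minorant of $q+I_C$, and $g^*=f$. Define
$$\psi_u(z):=g(z)-\langle u,z\rangle+f(u)\ge0,\qquad D(u):=\{z\in X\mid\psi_u(z)=0\}.$$
The function $\psi_u$ is convex and weakly lower semicontinuous. Moreover $D(u)=\partial f(u)$, and $z\in D(u)$ if and only if $u\in\partial g(z)$.

LEMMA 2.1. *Let $u\in X$.*

(1) *$q+I_{\overline{\operatorname{co}}\,C}\le g\le q+I_C$. In particular, $g=q$ on $C$ and $\operatorname{co}C\subset\operatorname{dom}g\subset\overline{\operatorname{co}}\,C$.*

(2) *$\psi_u(z)=\frac12[\|z-u\|^2-d(u,C)^2]$ for $z\in C$. In particular, $D(u)\cap C=P_C(u)$.*

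(3) *$D(u)$ is nonempty, convex, and weakly compact. Each of its extreme points is the weak limit of a net $z_\alpha\in C$ with $\psi_u(z_\alpha)\to0$.*

*Proof.* Statement (1) follows from the description of $g$ as a largest minorant, and (2) follows from (1).

For (3), let $W$ be the intersection, over $\varepsilon>0$, of the weak closures of the nonempty bounded sets $\{z\in C\mid\psi_u(z)\le\varepsilon\}$. Then $W$ is a nonempty weakly compact subset of $D(u)$. Let $p\in D(u)$ and $a\in X$. Choose $z_n\in C$ with $\psi_{u+a/n}(z_n)\le n^{-2}$. This sequence is bounded by (2). Since $f(u+a/n)-f(u)\ge\langle a,p\rangle/n$, we have
$$0\le\psi_u(z_n)\le n^{-1}\langle a,z_n-p\rangle+n^{-2}.$$
A weak subsequential limit $w$ of $(z_n)$ therefore lies in $W$ and satisfies $\langle a,w\rangle\ge\langle a,p\rangle$. By separation, $D(u)=\overline{\operatorname{co}}\,W$, which is weakly compact. Milman's theorem [20, Theorem 3.25] places its extreme points in $W$. ∎

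DEFINITION 2.2. Let $b\in\Delta$. The pair $\{C,A^{-1}(b)\}$ has the **strong CHIP** if
$$\partial(g+I_L)(z)=\partial g(z)+\mathscr R(A^*)\qquad\text{for all }z\in L\cap\operatorname{dom}g.\tag{2.2.1}$$

*Remark.* If $C$ is convex, then $g=q+I_C$. Subtracting $\nabla q(z)=z$ from both sides turns (2.2.1) into
$$(K-z)^0=(C-z)^0+\mathscr R(A^*)\qquad(z\in K),$$
which is the strong CHIP of [9, Lemma 3.1]. For $A$-sphere-free sets, Theorem 3.4(3) will give an equivalent condition that does not mention $g$.

For $x\in X$ and $\beta\in Y$, set
$$\mu_x(\beta):=\inf_{z\in K_\beta}\{q(z)-\langle x,z\rangle\}=\tfrac12d(x,K_\beta)^2-q(x),\qquad
\bar\mu_x(\beta):=\inf_{Az=\beta}\{g(z)-\langle x,z\rangle\}.$$
Then $-q(x)\le\bar\mu_x\le\mu_x$, and $\bar\mu_x$ is convex. Since $g\ge q$, the infimum defining $\bar\mu_x(\beta)$ is attained whenever it is finite.

The domain $A(\operatorname{dom}g)$ of $\bar\mu_x$ lies between $\Delta$ and its closure, so its relative interior is $\operatorname{ri}\Delta$. If $\beta\in\operatorname{dom}\bar\mu_x$, $\beta'\in\operatorname{ri}\Delta$, and $\beta_t:=(1-t)\beta+t\beta'$, convexity gives
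$$\beta_t\in\operatorname{ri}\Delta\quad(0<t\le1),\qquad\limsup_{t\downarrow0}\bar\mu_x(\beta_t)\le\bar\mu_x(\beta).\tag{2.2.2}$$

Now fix $b\in\Delta$. We say that the pair $\{C,A^{-1}(b)\}$ has a *gap at $x$* if $\bar\mu_x(b)<\mu_x(b)$. Observe that
$$-\bar\mu_x(b)=(g+I_L)^*(x),\qquad-\mu_x(b)=f_K(x).\tag{2.2.3}$$
The first function of $x$ is finite, hence continuous. The second is continuous or identically $-\infty$. So *the points at which there is a gap form an open set*.

The *dual function* is the convex function
$$\Phi_x(y):=f(x+A^*y)-\langle b,y\rangle .$$
For $u=x+A^*y$ and every $z\in X$,
$$\psi_u(z)=g(z)-\langle x,z\rangle-\langle y,Az-b\rangle+\Phi_x(y).\tag{2.2.4}$$
Minimizing over $L$ and over $K$, we get
$$0\le\min_L\psi_u=\bar\mu_x(b)+\Phi_x(y)\le\mu_x(b)+\Phi_x(y)=\tfrac12[d(u,K)^2-d(u,C)^2].\tag{2.2.5}$$

LEMMA 2.3. *For $b\in\Delta$, the following are equivalent:*

(1) *$\{C,A^{-1}(b)\}$ has the strong CHIP;*

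(2) *for each $x\in X$ there is $y\in Y$ with $D(x+A^*y)\cap L\neq\emptyset$;*

(3) *$\partial\bar\mu_x(b)\ne\emptyset$ for each $x\in X$.*

*For a given $x$, the vectors $y$ in (2) are exactly the elements of $\partial\bar\mu_x(b)$. All three statements hold if $b\in\operatorname{ri}\Delta$.*

*Proof.* The relation $y\in\partial\bar\mu_x(b)$ means that
$$g(z)-\langle x,z\rangle\ge\bar\mu_x(b)+\langle y,Az-b\rangle\qquad\text{for all }z\in X.$$
As $g^*=f$, this says that $\bar\mu_x(b)+\Phi_x(y)\le0$. By (2.2.5), it is equivalent to $D(x+A^*y)\cap L\neq\emptyset$. Thus (2) and (3) are equivalent, with the same $y$.

Let $M(x)$ be the nonempty set of minimizers of $g-\langle x,\cdot\rangle$ on $L$. Then $z\in M(x)$ if and only if $x\in\partial(g+I_L)(z)$. If (1) holds and $z\in M(x)$, then $x+A^*y\in\partial g(z)$ for some $y$, which gives (2).

Conversely, if $y$ is as in (2), then (2.2.4) shows that $M(x)=D(x+A^*y)\cap L$. Hence $x\in\partial(g+I_L)(z)$ implies $x\in\partial g(z)-A^*y$. This is one inclusion in (2.2.1), and the other always holds.

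Finally, a proper convex function on $Y$ is subdifferentiable on the relative interior of its domain [19, Theorem 23.4]. ∎

LEMMA 2.4. *Let $b\in\Delta$. A vector $y$ is a multiplier for $x$ if and only if $y\in\partial\bar\mu_x(b)$ and there is no gap at $x$. Consequently, the perturbation property holds if and only if the strong CHIP holds and there is no gap at any point. If $x$ has a multiplier, its multipliers are exactly the minimizers of $\Phi_x$.*

*Proof.* The vector $y$ is a multiplier precisely when all terms of (2.2.5) vanish. Now use Lemma 2.3 and the inequality $\Phi_x\ge-\mu_x(b)$. ∎

## 3. MAIN RESULTS

By Lemma 2.4, the essential task is to show that, under the strong CHIP, a gap produces a contact sphere on which $A$ is one-to-one. The difficulty in infinite dimensions is that $D(u)$ can be large while $P_C(u)$ is empty. We therefore work at points where weak convergence improves to norm convergence.

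Call $p\in D(u)$ *firm* (in $D(u)$) if every net in $X$ that converges weakly to $p$, and along which $\psi_u\to0$, converges in norm. For $p\in D(u)$, put
$$V(u,p):=\{v\in X\mid p\pm\varepsilon v\in D(u)\text{ for some }\varepsilon>0\},\qquad F(u,p):=D(u)\cap[p+V(u,p)].$$
Since $D(u)$ is convex, $V(u,p)$ is a linear subspace. It equals $\{0\}$ exactly when $p$ is extreme in $D(u)$. If it is finite-dimensional, then $F(u,p)$ is a compact convex neighborhood of $p$ in $p+V(u,p)$.

LEMMA 3.1. *Let $p$ be firm in $D(u)$.*

(1) *If $p$ is an extreme point of $D(u)$, then $p\in C$.*

(2) *Every $z\in F(u,p)$ is firm and satisfies $V(u,z)\subset V(u,p)$. The inclusion is strict if $V(u,p)$ is finite-dimensional and $z$ is in the relative boundary of $F(u,p)$.*

*Proof.* Statement (1) follows from Lemma 2.1(3), since $C$ is closed.

If $z\in F(u,p)$, then $p=\lambda z+(1-\lambda)z'$ for some $z'\in D(u)$ and $0<\lambda<1$. Suppose that $z_\alpha\to z$ weakly and $\psi_u(z_\alpha)\to0$. Then $\lambda z_\alpha+(1-\lambda)z'\to p$ weakly, and $\psi_u\to0$ along this net by convexity. This net converges in norm, and hence so does $(z_\alpha)$. Thus $z$ is firm.

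If $z\pm\varepsilon v\in D(u)$, then $p\pm\lambda\varepsilon v\in D(u)$, which proves the inclusion. If the two subspaces are equal and finite-dimensional, then $F(u,z)=F(u,p)$ has $z$ in its relative interior. ∎

LEMMA 3.2. *Let $b\in\Delta$. Suppose that $\{C,A^{-1}(b)\}$ has the strong CHIP and has a gap at some point. Then there are $u\in X$ and a firm point $p\in D(u)\setminus C$ such that $D(u)\cap L=\{p\}$. In particular, $A$ is one-to-one on $V(u,p)$.*

*Proof.* Let $U$ be the nonempty open set on which there is a gap. For $n\in\mathbb N$, put
$$G_n(z):=g(z)+n\|Az-b\|,\qquad h_n:=G_n^*,\qquad h:=(g+I_L)^*.$$
Since $h\le h_n\le f$, these conjugates are finite and continuous.

Given $x\in X$, Lemma 2.3 provides $y\in\partial\bar\mu_x(b)$. For $n\ge\|y\|$ and all $z$,
$$G_n(z)-\langle x,z\rangle\ge\bar\mu_x(Az)+n\|Az-b\|\ge\bar\mu_x(b)=-h(x),$$
so $h_n(x)=h(x)$. The closed sets $\{h_n=h\}$ thus cover $X$. By Baire's theorem, there are $n$ and a nonempty open set $U'\subset U$ on which $h_n=h$.

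Choose $x\in U'$ and $p\in X$ as in Theorem 1.2 for $G=G_n$. By Lemma 2.3, there is $u=x+A^*y$ with $D(u)\cap L\ne\emptyset$. Then $\Phi_x(y)=h(x)=h_n(x)$ by (2.2.5), and (2.2.4) gives
$$G_n(z)-\langle x,z\rangle+h_n(x)=\psi_u(z)+\langle y,Az-b\rangle+n\|Az-b\|.$$
The infimum of the left side over $z$ is $0$. Therefore
$$\psi_u(z_\alpha)\to0\ \text{ and }\ Az_\alpha\to b\quad\Longrightarrow\quad\|z_\alpha-p\|\to0.\tag{3.2.1}$$

Applied to constant nets, (3.2.1) shows that $D(u)\cap L=\{p\}$. Since $Y$ is finite-dimensional, weak convergence of $z_\alpha$ to $p$ implies $Az_\alpha\to b$. So (3.2.1) also shows that $p$ is firm.

If $p$ were in $C$, it would lie in $P_C(u)\cap K$, and $y$ would be a multiplier for $x$. This is impossible because $x\in U$. Finally, if $v\in V(u,p)$ and $Av=0$, then $p+\varepsilon v\in D(u)\cap L$ for some $\varepsilon>0$, and so $v=0$. ∎

LEMMA 3.3. *Suppose there are $u\in X$ and a firm point $p\in D(u)\setminus C$ such that $A$ is one-to-one on $V(u,p)$. Then $A$ is one-to-one on some contact sphere of $C$.*

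*Proof.* Among all such pairs $(u,p)$, choose one for which $k:=\dim V(u,p)$ is least. Then $k\le\dim Y$, and $k\ge1$ by Lemma 3.1(1). Let $\Pi$ be the orthogonal projection of $Y$ onto $Y':=A(V(u,p))$, and put
$$A':=\Pi A:X\to Y',\qquad b':=A'p,\qquad L':=(A')^{-1}(b'),\qquad K':=C\cap L'.$$
The operator $A'$ maps $V(u,p)$ bijectively onto $Y'$. Hence $b'$ is interior to $A'(F(u,p))\subset A'(\operatorname{dom}g)$, and therefore to $\operatorname{co}A'(C)$. By Lemma 2.3, the pair $\{C,L'\}$ has the strong CHIP.

We claim that $\{C,L'\}$ has a gap at some point. If not, (2.2.3) gives $f_{K'}=(g+I_{L'})^*$. Then $K'$ is a nonempty closed set and $f_{K'}^*=g+I_{L'}$. Also $f_{K'}(u)=f(u)$, because $p\in D(u)\cap L'$. Thus, when $C$ is replaced by $K'$, the function $\psi_u$ becomes $\psi_u+I_{L'}$, and $D(u)$ becomes $D(u)\cap L'$. The point $p$ remains firm. It is extreme in $D(u)\cap L'$, since $A'$ is one-to-one on $V(u,p)$. Lemma 3.1(1), applied to $K'$, gives $p\in K'\subset C$. This contradiction proves the claim.

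Lemma 3.2, applied to $A'$ and $b'$, now yields $u'\in X$ and a firm point $p'\in D(u')\setminus C$ with
$$D(u')\cap L'=\{p'\}.\tag{3.3.1}$$
Moreover $A'$, and hence $A$, is one-to-one on $V':=V(u',p')$. It follows that $\dim V'\le\dim Y'=k$. The minimality of $k$ gives $\dim V'=k$, so $A'(V')=Y'$.

Next we show that $D(u')\subset p'+V'$. Given $z\in D(u')$, choose $v\in V'$ with $A'v=A'(z-p')$, and then $\varepsilon>0$ with $p'-\varepsilon v\in D(u')$. The point
$$\frac{\varepsilon z+(p'-\varepsilon v)}{1+\varepsilon}=p'+\frac{\varepsilon}{1+\varepsilon}(z-p'-v)$$
lies in $D(u')\cap L'$. By (3.3.1), $z=p'+v$.

So $D(u')=F(u',p')$ is a compact convex set of dimension $k$, and all its points are firm by Lemma 3.1(2). Let $\Gamma$ be its relative boundary. For $z\in\Gamma$, the space $V(u',z)$ is a proper subspace of $V'$. The minimality of $k$ therefore forces $z\in C$. By Lemma 2.1(2),
$$\Gamma\subset P_C(u')\subset S:=\{z\in p'+V'\mid\|z-u'\|=d(u',C)\}.$$
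Since $S$ has at least two points, it is a sphere with direction space $V'$. Each line in $p'+V'$ through $p'$ meets $\Gamma$ in exactly two points, and meets $S$ in at most two. Hence $\Gamma=P_C(u')=S$.

Finally, let $z_n\in C$ and $\|u'-z_n\|\to d(u',C)$. Then $\psi_{u'}(z_n)\to0$, so a subsequence converges weakly to a point of $D(u')$. That point is firm, so the subsequence converges in norm. Thus $S$ is a contact sphere, and $A$ is one-to-one on it. ∎

We are ready for the characterization theorem.

THEOREM 3.4. *Let $C$ be closed and $A$-sphere-free, and let $b\in\operatorname{co}A(C)$. The following are equivalent:*

(1) *$\{C,A^{-1}(b)\}$ has the strong CHIP;*

(2) *$\{C,A^{-1}(b)\}$ has the perturbation property;*

(3) *$K\neq\emptyset$, and for each $x\in X$ there are $\lambda\ge0$ and $\delta>0$ such that*
$$d(x,K_\beta)\ge d(x,K)-\lambda\|\beta-b\|\qquad\textit{whenever }\|\beta-b\|<\delta.\tag{3.4.1}$$

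*These statements hold whenever $b\in\operatorname{ri}\operatorname{co}A(C)$. When they hold, $\Phi_x$ attains its minimum for every $x$, and each minimizer $y$ satisfies*
$$P_K(x)=P_C(x+A^*y)\cap A^{-1}(b).\tag{3.4.2}$$
*Moreover, for each $x$ in a dense subset of $X$, there is then a $y$ for which $P_C(x+A^*y)$ is a singleton and $P_K(x)=P_C(x+A^*y)$.*

*Proof.* If (1) holds, Lemmas 3.2 and 3.3 show that there is no gap. So (1) and (2) are equivalent by Lemma 2.4, and both hold on $\operatorname{ri}\Delta$ by Lemma 2.3. In particular,
$$\mu_x=\bar\mu_x\ \text{ on }\operatorname{ri}\Delta,\qquad\text{for every }x\in X.\tag{3.4.3}$$

Assume (2). Let $y$ be a multiplier for $x$ and put $d:=d(x,K)$. By Lemma 2.4,
$$\mu_x(\beta)\ge\bar\mu_x(\beta)\ge\mu_x(b)+\langle y,\beta-b\rangle,$$
and so $d^2-d(x,K_\beta)^2\le2\|y\|\,\|\beta-b\|$. If $d>0$, this gives (3.4.1) with $\lambda=2\|y\|/d$. If $d=0$, (3.4.1) is trivial. Thus (3) holds.

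Assume (3). Fix $x$ and again put $d:=d(x,K)$. From $s^2\ge d^2+2d(s-d)$ we get
$$\mu_x(\beta)\ge\mu_x(b)-\lambda d\,\|\beta-b\|\qquad(\|\beta-b\|<\delta).$$
By (3.4.3), it follows that
$$\bar\mu_x(\beta)\ge\mu_x(b)-\lambda d\,\|\beta-b\|\tag{3.4.4}$$
for those $\beta$ in this ball that lie in $\operatorname{ri}\Delta$. By (2.2.2), (3.4.4) then holds on the whole ball. Taking $\beta=b$ shows that there is no gap at $x$. The inequality also shows that no directional derivative of $\bar\mu_x$ at $b$ equals $-\infty$, so $\partial\bar\mu_x(b)\ne\emptyset$ by [19, Theorem 23.3]. Lemma 2.4 gives (2).

The assertions about $\Phi_x$ follow from Lemma 2.4 and (1.0.2). For the last assertion, take any $x'$ in the dense set where $P_K(x')\neq\emptyset$. Let $x_0\in P_K(x')$, let $y'$ be a multiplier for $x'$, and put $u':=x'+A^*y'$. Then $x_0\in P_C(u')$. For $0<s<1$, set
$$x:=x_0+s(x'-x_0),\qquad u:=x+A^*(sy')=x_0+s(u'-x_0).$$
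For $z\in C\setminus\{x_0\}$,
$$\|u-z\|^2-\|u-x_0\|^2=s\big(\|u'-z\|^2-\|u'-x_0\|^2\big)+(1-s)\|z-x_0\|^2>0.$$
Hence $P_C(u)=\{x_0\}=P_K(u)=P_K(x)$. Since $x\to x'$ as $s\to1$, such points $x$ are dense. ∎

We next show that the hypothesis on spheres cannot be weakened.

LEMMA 3.5. *Let $S=P_C(u)$ be a contact sphere with center $c$, with $u$ as in Definition 1.1, and let $A$ be one-to-one on $S$. Then $\{C,A^{-1}(b)\}$ has a gap at $u$ for $b=Ac$, and also for all $b$ in a nonempty relatively open subset of $\operatorname{ri}\Delta$.*

*Proof.* Since $A$ is one-to-one on the direction space of $S$, we have $Ac\notin A(S)$. There is $\delta>0$ such that
$$\psi_u(z)\ge\delta\qquad\text{for all }z\in C\text{ with }\|Az-Ac\|<\delta.$$
Otherwise Definition 1.1(2) would produce $z\in S$ with $Az=Ac$. Thus $\mu_u(b)+f(u)\ge\delta$ whenever $\|b-Ac\|<\delta$.

On the other hand, $c\in\operatorname{co}S\subset D(u)$. Hence $Ac\in\Delta$ and $\bar\mu_u(Ac)+f(u)=0$. So there is a gap at $u$ for $b=Ac$, and for every $b$ in
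$$\{b\in\operatorname{ri}\Delta\mid\|b-Ac\|<\delta,\ \bar\mu_u(b)+f(u)<\delta\}.$$
This set is nonempty by (2.2.2). It is relatively open because $\bar\mu_u$ is continuous on $\operatorname{ri}\Delta$. ∎

THEOREM 3.6. *For any nonempty closed set $C\subset X$, the following are equivalent:*

(1) *$C$ is $A$-sphere-free;*

(2) *for every $b\in\operatorname{co}A(C)$, the pair $\{C,A^{-1}(b)\}$ has the perturbation property if and only if it has the strong CHIP;*

(3) *the perturbation property holds for every $b\in\operatorname{ri}\operatorname{co}A(C)$;*

(4) *the perturbation property holds for all $b$ in a dense subset of $\operatorname{co}A(C)$.*

*Proof.* Theorem 3.4 shows that (1) implies (2), and Lemma 2.3 shows that (2) implies (3). Clearly (3) implies (4). By Lemmas 3.5 and 2.4, (4) implies (1). ∎

For a fixed $A$, statement (3) can fail simply because $K$ is empty. The next result shows that, unless $C$ has small dimension, a contact sphere also causes failure for some *feasible* problem.

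COROLLARY 3.7. *For $m\ge1$, the following are equivalent:*

(1) *$C$ has no contact sphere of dimension less than $m$;*

(2) *the statements of Theorem 3.6 hold for every $A$ of rank at most $m$.*

*Suppose that (1) fails and that $C$ lies in no $m$-dimensional affine subspace. Then there are $A$ of rank at most $m$, $b\in A(C)\cap\operatorname{int}\operatorname{co}A(C)$, and $x\in X$ such that $P_K(x)\neq\emptyset$ but (1.0.3) has no solution.*

*Proof.* An operator that is one-to-one on a sphere of dimension $j$ has rank at least $j+1$. The orthogonal projection onto the direction space is such an operator, and has rank exactly $j+1$. This proves the equivalence.

Now let $S=P_C(u)$ be a contact sphere with center $c$ and direction space $V$, where $\dim V\le m$. Pick $z_0\in C\setminus(c+V)$. Choose a bounded linear $A:X\to V$ that is the identity on $V$ and satisfies $A(z_0-c)=0$. Then $b:=Ac=Az_0$ belongs to $A(C)$ and is interior to $\operatorname{co}A(S)$. By Lemma 3.5, there is a gap at $u$, hence on an open set. This open set contains a point $x$ with $P_K(x)\ne\emptyset$, and $x$ has no multiplier by Lemma 2.4. ∎

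*Remarks.* (1) Without the hypothesis on spheres, statements (1) and (3) of Theorem 3.4 together do not imply (2). Take $C=\{(-1,0),(1,0),(0,2)\}$, $A(s,t)=s$, and $b=0$. Then $x=0$ has no multiplier.

(2) The intersection with $A^{-1}(b)$ in (3.4.2) cannot be dropped for every $x$. Let $C$ be the unit circle in the plane, which is $A$-sphere-free when $A$ has rank one, and let $b=0$. Then $P_K(0)$ consists of two points, whereas no set $P_C(u)$ does.

(3) Several ideas in the proof have earlier sources. Lemma 3.1(1) is in the spirit of the theorem of Lin, Lin, and Troyanski [17] that extreme points of continuity are denting points. Bounding the dimension of a face by the number of constraints goes back to Dubins [11]. The minimal choice of $k$ in Lemma 3.3 is modeled on the inductive proof of Asplund's theorem [2] that $k$-extreme points are limits of $k$-exposed points. Round spheres also occur as the simplest nontrivial sets of nearest points in the theory of taut sets [15], although no result of that theory is used here.

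## 4. THE MINIMAL EXTREMAL SUBSET OF $C$

For weakly closed sets, the strong CHIP can be removed from Theorem 3.4 by shrinking $C$, as was done for convex sets in [9].

DEFINITION 4.1. For $b\in\Delta$, let $F_b$ be the face of $\Delta$ that has $b$ in its relative interior, and put $C_b:=C\cap A^{-1}(F_b)$.

Since $F_b=\Delta\cap\operatorname{aff}F_b$, the set $C_b=C\cap A^{-1}(\operatorname{aff}F_b)$ is closed. It satisfies $C_b\cap A^{-1}(b)=K$, and $C_b=C$ if $b\in\operatorname{ri}\Delta$. For convex $C$ it is the minimal extremal subset of [9, Proposition 4.3].

THEOREM 4.2. *Let $C$ be weakly closed. The following are equivalent:*

(1) *$C$ is $A$-sphere-free;*

(2) *for each $x\in X$, the function $\beta\mapsto d(x,K_\beta)^2$ is convex on $Y$;*

(3) *for each $b\in\operatorname{co}A(C)$ and $x\in X$, there is $y\in Y$ with*
$$b\in A[P_{C_b}(x+A^*y)].\tag{4.2.1}$$

*In this case $A(C)$ is convex, and every solution $y$ of (4.2.1) satisfies*
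$$P_K(x)=P_{C_b}(x+A^*y)\cap A^{-1}(b)\neq\emptyset.\tag{4.2.2}$$

*Proof.* Assume (1), and let $\beta\in\operatorname{dom}\bar\mu_x$. By (2.2.2) and (3.4.3), there are $z_n\in C$ with
$$Az_n\to\beta,\qquad\limsup_n\,[q(z_n)-\langle x,z_n\rangle]\le\bar\mu_x(\beta).$$
This sequence is bounded. A weak subsequential limit $z$ lies in $K_\beta$ and satisfies $q(z)-\langle x,z\rangle\le\bar\mu_x(\beta)$. Hence $\mu_x=\bar\mu_x$ on all of $Y$, which proves (2).

Assume (2). The domain $A(C)$ of $\mu_x$ is then convex, so it equals $\Delta$. Let $b\in\Delta$. Since $b\in\operatorname{ri}F_b$, the convex function $\mu_x+I_{F_b}$ has a subgradient $y$ at $b$. Since $K$ is nonempty and weakly closed, there is $x_0\in P_K(x)$. For $z\in C_b$,
$$q(z)-\langle x,z\rangle\ge\mu_x(Az)\ge q(x_0)-\langle x,x_0\rangle+\langle y,Az-Ax_0\rangle .$$
This says that $x_0\in P_{C_b}(x+A^*y)$, so (3) holds.

Statement (3) gives the perturbation property for $b\in\operatorname{ri}\Delta$, and hence implies (1) by Theorem 3.6. Finally, (4.2.1) makes $y$ a multiplier for the pair $\{C_b,A^{-1}(b)\}$, which gives (4.2.2). ∎

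*Remark.* For convex $C$ we recover [9, Theorem 4.5]. For $X=Y=\mathbb R^n$ and $A$ the identity, we find that every nonconvex closed set has a round sphere among its sets of best approximations. This contains the Bunt–Motzkin theorem that Chebyshev sets in $\mathbb R^n$ are convex (see [21]).

The following example shows that weak closedness cannot be omitted from Theorem 4.2. It also shows that condition (2) cannot be omitted from Definition 1.1.

EXAMPLE 4.3. Let $X=\mathbb R\oplus\ell_2$, let $(e_n)$ be the standard basis of $\ell_2$, and put $\theta(z):=\sum_{n\ge2}z_n^2/n$. Define
$$C:=\{(t,z)\mid\|z\|=1,\ t\ge\theta(z)\},\qquad A(t,z):=(t,z_1).$$
Then $A(C)=\big((0,\infty)\times[-1,1]\big)\cup\{(0,\pm1)\}$, which is not convex.

Let $E:=\{(t,z)\mid\|z\|\le1,\ t\ge\theta(z)\}$. The function $\frac12(1+t^2)+I_E$ is a lower semicontinuous convex minorant of $q+I_C$, hence of $g$.

Let $b=(t,s)\in\operatorname{ri}\Delta$, so that $t>0$. The points $(t,z)\in E\cap L$ with $z$ finitely supported and $\theta(z)<t$ are dense in $E\cap L$. Each is the weak limit of the points $(t,z+(1-\|z\|^2)^{1/2}e_n)$, which lie in $K$ for large $n$. Therefore
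$$\bar\mu_x(b)\ge\tfrac12(1+t^2)-\sup_{E\cap L}\langle x,\cdot\rangle=\tfrac12(1+t^2)-\sup_K\langle x,\cdot\rangle=\mu_x(b).$$
By Lemmas 2.3 and 2.4, the perturbation property holds on $\operatorname{ri}\Delta$. So $C$ is $A$-sphere-free by Theorem 3.6. Nevertheless, $P_C(0)=\{(0,\pm e_1)\}$ is a sphere on which $A$ is one-to-one.

## 5. SOME APPLICATIONS OF THEOREMS 3.4 AND 3.6

The examples below illustrate how the criterion is checked. None of them requires solving a constrained problem.

EXAMPLE 5.1 (Sets of uniqueness). If $C$ is closed and no point has two best approximations from $C$, then $C$ has no contact sphere. Hence, for every $A$, every $b\in\operatorname{ri}\Delta$, and every $x$ with $P_K(x)\neq\emptyset$, there is $y$ with
$$P_K(x)=P_C(x+A^*y).$$
This applies to all Chebyshev sets, including the nonconvex ones announced in [22].

EXAMPLE 5.2 (Pointwise constraints). Let $E\subset\mathbb R$ be nonempty and closed, and let
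$$C:=\{z\in L_2[0,1]\mid z(t)\in E\text{ a.e.}\}.$$
Suppose that $z,z'\in P_C(u)$ are distinct. For measurable $\Omega$, both $z+(z'-z)\chi_\Omega$ and $z'-(z'-z)\chi_\Omega$ lie in $C$. Their squared distances to $u$ add up to $2d(u,C)^2$, so both lie in $P_C(u)$. Splitting $\{z\neq z'\}$ into infinitely many sets of positive measure shows that $P_C(u)$ is infinite-dimensional.

Thus $C$ has no contact sphere, and Theorem 3.4 applies for every $A$. For interior data this recovers a conclusion traditionally drawn from Lyapunov's convexity theorem (cf. [6]).

EXAMPLE 5.3 (Rank constraints). Let $X$ be the space of Hilbert–Schmidt operators on a real or complex Hilbert space $H$, with inner product $\operatorname{Re}\operatorname{tr}(u^*z)$. Let $C$ consist of the operators of rank at most $r$, where $1\le r<\dim H$. Put $\nu=1$ in the real case and $\nu=2$ in the complex case. The set $C$ is weakly closed, since it is defined by the vanishing of minors. Its convex hull is a dense subspace, so $\Delta=\operatorname{ri}\Delta=\mathscr R(A)$.

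By the Schmidt–Eckart–Young theorem, $P_C(u)$ consists of the $r$-term truncations of the singular value decompositions of $u$. It is a singleton unless $\sigma_r(u)=\sigma_{r+1}(u)>0$. In that case it contains a similar copy of the set of rank-one orthogonal projections of a two-dimensional space, which is a sphere of dimension $\nu$. It equals that sphere when $\sigma_r(u)$ has multiplicity two. So the least dimension of a contact sphere is $\nu$.

Consequently, if $\operatorname{rank}A\le\nu$, then for all $b\in\mathscr R(A)$ and $x\in X$ there is $y$ such that the best approximations to $x$ from $K$ are exactly the $r$-term truncations of $x+A^*y$ that interpolate the data. By Corollary 3.7, this fails for some feasible system of $\nu+1$ real conditions.

EXAMPLE 5.4 (Polyhedra with holes). Let $X$ be infinite-dimensional, and let $C\ne\emptyset$ be obtained by removing finitely many open balls from a polyhedron $Q$. Thus
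$$C=\{z\in Q\mid q(z)\ge\ell_i(z),\ i=1,\dots,N\}$$
for certain continuous affine functions $\ell_i$. We show that the perturbation property holds for every $A$ and *every* $b\in\Delta$. This extends [9, Theorem 3.6]. The use of a spare direction below is familiar from trust-region problems (cf. [13]).

Let $G:=\max\{q,\ell_1,\dots,\ell_N\}$. Then $G+I_Q\le g$. Given $z\in Q$, choose a unit vector $e$ orthogonal to $z$, to the normals defining $Q$, and to the gradients of the $\ell_i$. With $t:=[2G(z)-2q(z)]^{1/2}$, we have
$$z\pm te\in C,\qquad q(z\pm te)=G(z).$$
Hence $g=G+I_Q$. Since $G$ is continuous, (2.2.1) follows from the strong CHIP of $\{Q,A^{-1}(b)\}$, which holds by [9, Theorems 3.2 and 3.6].

Suppose that $P_C(u)$ were a sphere with center $c$ and direction space $V$. Then $c\in Q\setminus C$, so the number $t$ associated with $z=c$ is positive. Choose $e$ orthogonal to $u$ and $V$ as well. Then $\psi_u(c+te)=\psi_u(c)=0$, so $c+te\in P_C(u)\subset c+V$, which is impossible. Theorem 3.4 now applies.

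## 6. A DIFFERENTIABLE DUAL FUNCTION IN EUCLIDEAN SPACE

For convex $C$, the dual approach is attractive because $AP_C(x+A^*y)-b$ is the gradient of a convex function. In $\mathbb R^n$, under the condition of Corollary 3.7, this remains true for almost every $x$.

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure. We use the following theorem of Anderson and Klee [1]: if $f$ is a finite convex function on $\mathbb R^n$ and $1\le k\le n$, then $\{u\mid\dim\partial f(u)\ge k\}$ has $\sigma$-finite $\mathcal H^{n-k}$ measure.

THEOREM 6.1. *Let $X=\mathbb R^n$ and $1\le m\le n$. Let $\Sigma$ be the set of points with more than one best approximation from $C$. The following are equivalent:*

(1) *$C$ has no contact sphere of dimension less than $m$;*

(2) *$\dim\operatorname{aff}P_C(u)>m$ for every $u\in\Sigma$;*

(3) *$\mathcal H^{n-m}(\Sigma)=0$.*

*If these hold and $\operatorname{rank}A\le m$, then almost every $x$ has the following property. For every $b\in\operatorname{ri}\operatorname{co}A(C)$, the function $\Phi_x$ is continuously differentiable, with*
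$$\nabla\Phi_x(y)=AP_C(x+A^*y)-b.\tag{6.1.1}$$
*It attains its minimum, and $P_K(x)=P_C(x+A^*y)$ for each minimizer $y$.*

*Proof.* In $\mathbb R^n$, Lemma 2.1 gives $\partial f(u)=D(u)=\operatorname{co}P_C(u)$.

Assume (1), and suppose that $1\le\dim D(u)\le m$. Take $c\in\operatorname{ri}D(u)$. Strict convexity of the norm gives $\|c-u\|<d(u,C)$, so $c\notin C$. Let $A$ be the orthogonal projection onto the subspace parallel to $\operatorname{aff}D(u)$, and let $b:=Ac$. Then $b\in\operatorname{ri}\Delta$ and $D(u)\cap L=\{c\}$. By Corollary 3.7 there is no gap at $u$, so $\inf_K\psi_u=\min_L\psi_u=0$. The infimum over $K$ is attained, which forces $c\in K$. This contradiction proves (2).

Statement (2) implies (3) by the Anderson–Klee theorem if $m<n$. If $m=n$, it says that $\Sigma$ is empty.

Assume (3), and let $A$ have rank $j\le m$. The orthogonal projection of $\Sigma$ onto the $(n-j)$-dimensional space $\mathscr N(A)$ is $\mathcal H^{n-j}$-null. Hence $\Sigma+\mathscr R(A^*)$ is Lebesgue null. For $x$ outside this set, $D(x+A^*y)=P_C(x+A^*y)$ is a singleton for every $y$. This gives (6.1.1) and the continuity of the gradient [19, Theorems 25.1 and 25.5].

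Let $b\in\operatorname{ri}\Delta$. By Lemma 2.3, one of these singletons lies in $L$, so $x$ has a multiplier. The remaining assertions about $x$ follow from Lemma 2.4 and (1.0.2). Moreover, the open set on which there is a gap is null, hence empty. So the perturbation property holds for all $b\in\operatorname{ri}\Delta$ and all $A$ of rank at most $m$. Corollary 3.7 gives (1). ∎
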